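# The Learnability of Out-of-Distribution (OOD) Detection on a Manifold Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garov and Chaudhuri showed that OOD detection with disjoint supports is non-uniformly learnable when the in-distribution has a convex support and a density. We show that the density cannot be assumed of the out-distribution instead: even if it is infinitely differentiable, no learner beats a constant classifier. We then isolate the cause, which is in-distribution mass on a set of volume zero, as under the manifold hypothesis. When all the mass lies on such a set, learnability cannot be settled from the usual axioms of mathematics (ZFC). Under the continuum hypothesis or Martin's axiom, $\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ samples suffice. In another model of ZFC, no learner beats a constant classifier, even if it is randomized, improper, and free to choose its sample size. This holds already for smooth curves in the plane.

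## 1 Introduction

An out-of-distribution (OOD) detector is trained on samples from an in-distribution (ID) $D_{in}$. It must then tell these apart from samples of an out-distribution $D_{out}$ that it has never seen. Fang et al. [1] gave a PAC formulation of this task and proved that it is often impossible. Garov and Chaudhuri [2] recovered several positive results by allowing *non-uniform* learners, which decide from the data when to stop sampling.

One of their results concerns convex ID supports. Convexity and disjointness of the supports do not suffice for learning [2, Theorem 8]. They do suffice if $D_{in}$ also has a density [2, Theorem 9]. Their counterexample puts most of the ID mass on a circle and uses point masses as OOD distributions.

This suggests an improvement. If $D_{out}$ has a density, the circle can be added to any hypothesis for free, and the counterexample disappears. Moreover, the Hölder continuity results of [2] allow the regularity to be placed on either distribution. One may therefore expect that a density for $D_{out}$ is as useful as a density for $D_{in}$.

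The question also matters without convexity. Under the manifold hypothesis [3], $D_{in}$ lives on a low-dimensional manifold and has no density. If $D_{out}$ has one, then *every* set of volume zero that contains the manifold is a perfect detector. The learner only has to find a set of volume zero that contains most of the data.

Our contributions are the following.

- **A sharp lower bound for convex supports.** With a bounded convex ID support and a $C^\infty$ OOD density, the minimax risk is exactly $\min\{\alpha,1-\alpha\}$, where $\alpha$ is the OOD probability. This is the risk of a constant classifier. The previous bound was $\alpha(1-\alpha)$, for unrestricted OOD distributions.
- **A sharp lower bound for manifolds.** The same bound holds for Borel learners when the ID data lie on a smooth manifold of any positive dimension and codimension.
- **Independence from ZFC.** For general learners, both uniform and non-uniform learnability on manifolds are independent of ZFC. They remain independent when the size of the continuum is fixed at $\aleph_2$.

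Independence results are known for other learning problems [4, 5]. Those two results constrain the learner's output and its sample size, and they come from varying cardinal arithmetic. Ours does none of these things, and it needs a different argument.

## 2 Preliminaries

We use the framework of [2]. The instance space is $\mathbb R^d$ with $d\ge2$. A **domain** is a pair $D=(D_{in},D_{out})$ of Borel probability measures, and a **domain space** $\mathcal D$ is a set of domains. A **hypothesis** is a Borel set $h$, whose points are declared ID. For a fixed **OOD probability** $\alpha\in(0,1)$, its **risk** is
$$R_D(h)=(1-\alpha)D_{in}(h^c)+\alpha D_{out}(h).$$
Every domain in this paper admits a hypothesis of risk $0$. We write $\bar\alpha=\min\{\alpha,1-\alpha\}$.

### 2.1 Some Necessary Definitions

Since measurability matters for our results, we make it explicit.

**Definition 1.** A **learning rule** for $\mathcal D$ is a map $\mathcal A$ that takes a seed $u\in[0,1]$ and a finite sample $S$, and returns either "continue" or a hypothesis. It is run with a uniform seed on a growing i.i.d. sample from $D_{in}$ until it returns a hypothesis. For each $D\in\mathcal D$ we require the following.

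1. For each $n$, the event of halting after exactly $n$ samples is measurable for the completion of $\mathrm{Leb}\times D_{in}^n$, and so is the risk of the output on this event.
2. The rule halts with probability $1$.

The rule is **Borel** if its halting sets and the sets $\{(u,S,y):y\in\mathcal A(u,S)\}$ are Borel.

Condition 1 only says that the sample size and the risk are random variables. As usual in PAC theory, rules need not be computable.

**Definition 2** ([2]). OOD detection is **non-uniformly learnable** for $\mathcal D$ if, for all $\epsilon,\delta\in(0,1/2)$, some rule has risk at most $\epsilon$ with probability at least $1-\delta$ on every $D\in\mathcal D$. It is **uniformly learnable** if the number of samples can also be bounded by a function of $\epsilon$ and $\delta$.

We state lower bounds through the **minimax risk**
$$\mathcal R(\mathcal D)=\inf_{\mathcal A}\ \sup_{D\in\mathcal D}\ \mathbb E[R_D(\mathcal A)],$$
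where the infimum is over all rules for $\mathcal D$, with no limit on the sample size. The hypotheses $\emptyset$ and $\mathbb R^d$ give $\mathcal R(\mathcal D)\le\bar\alpha$. Non-uniform learnability implies $\mathcal R(\mathcal D)=0$.

We write $\mathfrak c=2^{\aleph_0}$, and we abbreviate the continuum hypothesis and Martin's axiom as CH and MA. All independence statements assume that ZFC is consistent.

## 3 A Summary of the Learnability Results

### 3.1 Assumptions

**Assumptions from earlier work.** We use four assumptions from [2].

- **DSA:** the supports of $D_{in}$ and $D_{out}$ are disjoint.
- **ConvexID:** the support of $D_{in}$ is convex.
- **BoundedID:** the support of $D_{in}$ has diameter less than a fixed constant.
- **ContID:** $D_{in}$ has a Lebesgue density.

**Assumptions on the OOD distribution.** We consider the mirror image of ContID and a stronger version of it.

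**Assumption 1.** A domain satisfies **ContOOD** if $D_{out}$ has a Lebesgue density. It satisfies **SmoothOOD** if this density is $C^\infty$ and compactly supported.

**Assumptions on the ID distribution.** We also consider the opposite of ContID and its most familiar special case.

**Assumption 2.** A domain satisfies **SingID** if $D_{in}$ is concentrated on a Lebesgue null set. For $1\le m<d$, it satisfies **$m$-ManifoldID** if $D_{in}$ is the image of the uniform distribution on $[0,1]^m$ under a $C^\infty$ embedding into $\mathbb R^d$.

Among the domains satisfying DSA, BoundedID and SmoothOOD, we define three domain spaces:

- $\mathcal D_{conv}$ consists of those satisfying ConvexID;
- $\mathcal D_{sing}$ consists of those satisfying ConvexID and SingID;
- $\mathcal D_m$ consists of those satisfying $m$-ManifoldID.

### 3.2 Summary of the Results

**Table 1: Learnability under DSA**

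| Further assumptions | Non-uniform learnability | Uniform learnability |
|---|---|---|
| ConvexID + ContID | Learnable [2] | Not learnable [2] |
| ConvexID + ContOOD (4.1) | Not learnable | Not learnable |
| ConvexID + SingID + ContOOD (4.2–4.4) | Independent of ZFC | Independent of ZFC |
| $m$-ManifoldID + ContOOD (4.2–4.4) | Independent of ZFC | Independent of ZFC |

The last three rows are unchanged if we add BoundedID or strengthen ContOOD to SmoothOOD.

## 4 Results of Table 1

We now state the theorems and explain the ideas. Complete proofs are in the appendices.

### 4.1 A Smooth OOD Density is not enough under ConvexID

**Theorem 1.** $\mathcal R(\mathcal D_{conv})=\bar\alpha$. In particular, DSA, ConvexID, BoundedID and SmoothOOD together do **not** imply non-uniform learnability.

Thus ContID cannot be replaced by ContOOD in [2, Theorem 9]. Also, each domain in $\mathcal D_{conv}$ has supports at positive distance and a Lipschitz OOD density. So the Far-OOD and OOD Hölder learners of [2, Theorems 3 and 6] cannot be made to work without knowing their constants, even for bounded convex ID supports.

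The proof uses a random smooth convex surface. Averaged over the surface, any finite sample from it has a joint density. The learner therefore cannot tell whether the ID mass lies on the surface or in a very thin layer around it. It must halt in the first case, so it halts too early in the second.

### 4.2 Borel Learners under ManifoldID

The proof of Theorem 1 uses ID distributions that have a density. Excluding these does not help a Borel learner.

**Theorem 2.** Let $\mathcal D$ be $\mathcal D_{sing}$ or $\mathcal D_m$, where $1\le m<d$. Every Borel rule $\mathcal A$ for $\mathcal D$ satisfies $\sup_{D\in\mathcal D}\mathbb E[R_D(\mathcal A)]\ge\bar\alpha$.

By Lebesgue's density theorem, each hypothesis $h$ is nearly constant around every point outside a null set $Z(h)$. To separate the ID data from all nearby OOD distributions, the learner must make $Z(h)$ carry ID mass. It must therefore guess part of the manifold exactly. Fubini's theorem rules this out for Borel rules.

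### 4.3 A Uniform Learner under CH or MA

Fubini's theorem does not apply to a general rule, which need only be measurable for each domain separately. This makes a real difference.

**Theorem 3.** Assume that every union of fewer than $\mathfrak c$ Lebesgue null sets is null, as holds under CH or MA. Then every domain space satisfying SingID and ContOOD is uniformly learnable from $\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ samples. The learner is deterministic and has OOD risk $0$. On each domain it agrees almost surely with a Borel rule.

The learner well-orders the Borel null sets and finds the shortest initial segment that covers the sample. It returns a null set containing the union of that segment. Taking a maximum in a well-order is a known device [4], and so is the use of MA to make a rule measurable [6].

### 4.4 A Model in which Every Learner Fails

Our main result shows that the extra axiom in Theorem 3 cannot be removed.

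**Theorem 4.** It is consistent with ZFC that $\mathfrak c=\aleph_2$ and that
$$\mathcal R(\mathcal D_{sing})=\mathcal R(\mathcal D_m)=\bar\alpha\qquad\text{for all }1\le m<d\text{ and all }\alpha\in(0,1).$$

MA is consistent with $\mathfrak c=\aleph_2$ [7, Chapter 16]. Theorems 3 and 4 therefore give the following.

**Corollary 1.** For $\mathcal D_{sing}$ and for each $\mathcal D_m$, both uniform and non-uniform learnability of OOD detection are independent of ZFC, and even of ZFC $+\ \mathfrak c=\aleph_2$.

To prove Theorem 4, we use forcing to add a new smooth manifold to a model of set theory. Call the objects of the original model *old*. The manifold has two properties.

1. Apart from a fixed part of small mass, it meets every old Lebesgue null set in mass zero.
2. The old points have outer measure one on it.

We add $\aleph_2$ such manifolds in turn. For any learner in the final model, there is a stage at which it maps old samples to old hypotheses. Consider the manifold added at that stage. By the first property, the learner fails on every old sample. By the second property and the measurability of its risk, it fails almost surely.

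## 5 Related Work

**OOD Detection Theory.** The closest work is [2], which builds on [1]. Learning from positive examples is a closely related model; see [8] for recent results on its proper version. Devroye and Wise [9] studied abnormality detection by shrinking balls around the samples, and gave asymptotic guarantees. A non-uniform learner must in addition know when to stop, and our lower bounds depend on this.

**Independence in Learning Theory.** Ben-David et al. [4] showed that their EMX problem for finite subsets of $[0,1]$ is learnable exactly when $\mathfrak c<\aleph_\omega$. Hart [10] showed that it has no Borel solution. That problem is learnable in both of the models behind Corollary 1. Its distributions are countably supported, so memorization also solves it once the sample size may depend on the data.

Ben-David, Mansouri and Mehrotra [5] proved independence for deterministic proper positive-only learning. Their instance space has size $\aleph_\omega$, and their class has a randomized learner in ZFC. Pestov [11] related the consistency of nearest neighbours in non-separable spaces to real-valued measurable cardinals. In contrast, Corollary 1 holds in $\mathbb R^2$, for randomized improper learners, with the size of the continuum fixed.

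**Forcing.** Our forcing is a variant of the tree forcing $\mathbf{PT}_{f,g}$ in [12, Chapter 7]; see also [13]. The fusion argument of Lemma 4 and the preservation property of Lemma 6 are of a standard kind, and we prove them for our parameters. Rosłanowski and Shelah [14] obtained a model in which every real function agrees with a continuous function on a non-null set. Lemma 8 is close in spirit to their work. What we add is a smooth manifold with both properties of Section 4.4, and the reduction from OOD detection.

## 6 Discussion and Conclusions

The density assumption in the convex hull theorem of [2] cannot be moved from the ID side to the OOD side. When the ID distribution is singular, the corresponding statement can be neither proved nor refuted in ZFC.

The learner of Theorem 3 is not an algorithm, and Theorem 2 is the statement relevant to practice. It says that a smooth data manifold and smooth outliers give no guarantee on their own. Some quantitative information is needed, such as the known Hölder constants of [2].

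We do not know an exact set-theoretic equivalent of learnability for $\mathcal D_m$. We also do not know whether Theorem 4 holds for real-analytic manifolds.

## References

[1] Z. Fang, Y. Li, J. Lu, J. Dong, B. Han, F. Liu. Is out-of-distribution detection learnable? *NeurIPS*, 2022.

[2] K. Garov, K. Chaudhuri. A closer look at the learnability of out-of-distribution (OOD) detection. arXiv:2501.08821, 2025.

[3] C. Fefferman, S. Mitter, H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.* 29, 2016.

[4] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence* 1, 2019. See also arXiv:1711.05195.

[5] S. Ben-David, F. Mansouri, A. Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737, 2026.

[6] V. Pestov. PAC learnability under non-atomic measures: a problem by Vidyasagar. arXiv:1105.5669, 2011.

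[7] T. Jech. *Set Theory*, third edition. Springer, 2003.

[8] S. Ben-David, F. Mansouri, A. Mehrotra, M. Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.

[9] L. Devroye, G. Wise. Detection of abnormal behavior via nonparametric estimation of the support. *SIAM J. Appl. Math.* 38, 1980.

[10] K. P. Hart. Machine learning and the continuum hypothesis. arXiv:1901.04773, 2019.

[11] V. Pestov. A learning problem whose consistency is equivalent to the non-existence of real-valued measurable cardinals. arXiv:2005.01886, 2020.

[12] T. Bartoszyński, H. Judah. *Set Theory: On the Structure of the Real Line*. A K Peters, 1995.

[13] A. Rosłanowski, S. Shelah. Norms on possibilities I: forcing with trees and creatures. *Mem. Amer. Math. Soc.* 141, 1999.

[14] A. Rosłanowski, S. Shelah. Measured creatures. *Israel J. Math.* 151, 2006.

[15] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

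[16] M. Goldstern, J. Kellner. New reals: can live with them, can live without them. *Math. Logic Quart.* 52, 2006. arXiv:math/0505471.

[17] S. Shelah. *Proper and Improper Forcing*, second edition. Springer, 1998.

## Appendix A

This appendix constructs the domains used in all three lower bounds and proves two lemmas about them.

### A.1 The Hard Domains

Fix $1\le m<d$, put $p=d-m$, and fix a rational $\kappa\in(0,1)$. For $\mathcal D_{conv}$ and $\mathcal D_{sing}$ we always take $m=d-1$. We write points of $\mathbb R^d$ as $(t,v,z)\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R^p$. Let $\lambda$ be the fair-coin measure on the space $2^\omega$ of infinite binary sequences.

**A Cantor set.** For a binary string $\sigma$ of length $\ell$, we define a closed interval $I_\sigma$ of length $2^{-\ell}(1-\kappa+\kappa2^{-\ell})$. We start with $I_\emptyset=[0,1]$, and place $I_{\sigma0}$ and $I_{\sigma1}$ at the two ends of $I_\sigma$. Distinct intervals with the same $\ell$ are at least $2\kappa4^{-\ell}$ apart.

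For $a\in2^\omega$, let $t(a)$ be the point common to the intervals $I_{a\restriction\ell}$. The set $C=t(2^\omega)$ has measure $1-\kappa$, and $t$ maps $\lambda$ to the uniform distribution on $C$.

Choose smooth functions $\varphi_\sigma:\mathbb R\to[0,1]$ that equal $1$ on $I_\sigma$, vanish at distance at least $\kappa4^{-\ell}$ from it, and satisfy $\|\varphi_\sigma^{(r)}\|_\infty\le c_r(4^\ell/\kappa)^r$ for constants $c_r$. At any point, at most one $\varphi_\sigma$ with a given $\ell$ is nonzero.

**The manifolds.** For $k\ge1$, let $\ell_k=\lceil\sqrt k\rceil$ and $W_k=\{0,1\}^{\ell_k}$. So $|W_k|$ grows faster than every polynomial and slower than every exponential. Let $\Theta=\prod_kW_k$, with the uniform product measure $\pi$. For $w\in W_k$ and $\theta\in\Theta$, put
$$\langle w,a\rangle=\sum_{i\le\ell_k}w_ia_i\bmod2\ \in\{0,1\},\qquad F_\theta(a)=(\langle\theta_k,a\rangle)_{k\ge1}\in2^\omega .$$

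Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$, and put $\xi_{(j-1)p+i}=2^{-j}e_i$ for $j\ge1$ and $1\le i\le p$. If $b\sim\lambda$, then $\sum_kb_k\xi_k$ is uniform on $[0,1]^p$. Define
$$f_\theta(t)=t^2e_1+c\sum_{k\ge1}\xi_k\sum_{\sigma\in W_k}\langle\theta_k,\sigma\rangle\varphi_\sigma(t),\qquad x_\theta(t,v)=(t,v,f_\theta(t)).$$

The $r$-th derivative of the $k$-th term of the series has norm at most $2^{-k/p}c_r(4^{\ell_k}/\kappa)^r$, which is summable in $k$. Hence $f_\theta$ is $C^\infty$, and it depends continuously on $\theta$ in the supremum norm. We fix a rational $c>0$ so small that $f_\theta(t)-t^2e_1$ and its first two derivatives have norm at most $1$ for all $\theta$. On $[0,1]$ we then have $|f_\theta|\le2$ and $|f_\theta'|\le3$. When $p=1$, the function $f_\theta$ is convex.

Define also
$$\Phi(a,b,v)=\Big(t(a),\ v,\ t(a)^2e_1+c\sum_kb_k\xi_k\Big)\qquad\text{on }2^\omega\times2^\omega\times[0,1]^{m-1}.$$
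The following facts are immediate from the construction.

- **(F1)** $x_\theta(t(a),v)=\Phi(a,F_\theta(a),v)$.
- **(F2)** The $\Phi$-preimage of a Lebesgue null set is null for $\lambda\times\lambda\times\mathrm{Leb}$.
- **(F3)** If $t\notin C$, only finitely many $\varphi_\sigma(t)$ are nonzero.

**The ID distributions.** Let $P_\theta$ be the law of $x_\theta(t,v)$ for uniform $(t,v)\in[0,1]^m$. Let $\mu_\theta$ be the same law conditioned on $t\in C$, so that $P_\theta\ge(1-\kappa)\mu_\theta$. Fix a probability measure $\Lambda$ on $\mathbb Q^d$ that gives every point positive mass, and put $\bar P_\theta=(P_\theta+\Lambda)/2$.

When $p=1$, the set
$$K_\theta=\{(t,v,z):(t,v)\in[0,1]^{d-1},\ f_\theta(t)\le z\le3\}$$
is a convex body of volume at least $1$. It is the support of both
$$P^c_\theta=(1-\kappa)\mu_\theta+\kappa\,\mathrm{Unif}(K_\theta)\qquad\text{and}\qquad P^s_\theta=(1-\kappa)\mu_\theta+\kappa\,\Lambda(\,\cdot\mid K_\theta).$$

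**The OOD distributions.** Let $\psi$ be a $C^\infty$ probability density whose support is the closed unit ball, and let $\psi_j(x)=j^d\psi(jx)$ for $j\ge1$. Let $\psi_j^-$ be the translate of $\psi_j$ centered at $(0,0,-10e_1/j)$. Put $Q_{\theta,j}=\mu_\theta*\psi_j^-$.

All the ID supports we use lie in the cube $B=[-4,4]^d$. Every assumption other than BoundedID is invariant under dilations, so we may assume that the constant in BoundedID exceeds $\mathrm{diam}(B)$.

**Lemma 1.** For all $\theta$ and $j$, we have $(P_\theta,Q_{\theta,j})\in\mathcal D_m$. When $p=1$, we also have $(P^s_\theta,Q_{\theta,j})\in\mathcal D_{sing}$, and both $(P^c_\theta,Q_{\theta,j})$ and $(P^c_\theta*\psi_j,Q_{\theta,j})$ lie in $\mathcal D_{conv}$.

*Proof.* The support of $P^c_\theta*\psi_j$ is the closed $1/j$-neighbourhood of $K_\theta$, which is convex. Only DSA remains to be checked.

Let $g(t,v,z)$ be the first coordinate of $z-f_\theta(\bar t)$, where $\bar t$ is the point of $[0,1]$ nearest to $t$. The function $g$ is $4$-Lipschitz. It vanishes on the manifold and is nonnegative on $K_\theta$. So $g\ge-4/j$ on each ID support, while $g\le-6/j$ on the support of $Q_{\theta,j}$. ∎

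### A.2 A New Point Cannot Be Predicted

**Lemma 2.** Let $\theta\sim\pi$ and let $u$ be an independent uniform seed. Given these, draw $S\sim\bar P_\theta^n$ and $y\sim\mu_\theta$ independently. If $Z$ is a Borel set of triples $(u,S,y)$ whose sections $Z_{u,S}$ are Lebesgue null, then $\Pr[(u,S,y)\in Z]=0$.

Consequently, $\int\mu_\theta^n\,d\pi(\theta)$ is absolutely continuous on $(\mathbb R^d)^n$ for every $n$.

*Proof.* Generate $y$ as $\Phi(a,b,v)$, where $(a,v)\sim\lambda\times\mathrm{Leb}$ and $b=F_\theta(a)$. Generate each point of $S$ either from $\Lambda$ or as $x_\theta(t_i,v_i)$, and write $t_i=t(a_i)$ when $t_i\in C$. Condition on all of the underlying random choices other than $\theta$.

Almost surely, $a$ lies outside the finite $\mathbb F_2$-span of the $a_i$. By this and (F3), there is $k_0$ such that for all $k\ge k_0$:

- $a\restriction\ell_k$ lies outside the span of the $a_i\restriction\ell_k$;
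- $\varphi_\sigma(t_i)=0$ whenever $\sigma\in W_k$ and $t_i\notin C$.

The sample $S$ then depends on $\theta$ only through $\theta_1,\dots,\theta_{k_0-1}$ and the bits $\langle\theta_k,a_i\rangle$. Given these, the bits $b_k=\langle\theta_k,a\rangle$ for $k\ge k_0$ are independent and fair. So the conditional law of $b$ given $(u,S,a,v)$ is absolutely continuous with respect to $\lambda$.

The pair $(a,v)$ is independent of $(u,S)$. By (F2) and Fubini's theorem, the set $\{b':\Phi(a,b',v)\in Z_{u,S}\}$ is almost surely $\lambda$-null. This proves the first claim.

For the second, use induction on $n$, noting that $\mu_\theta\ll\bar P_\theta$. Let $Y\subseteq(\mathbb R^d)^{n+1}$ be Borel and null. The $n$-tuples over which $Y$ has a non-null section form a null set, which has probability $0$ by induction. The rest of $Y$ has probability $0$ by the first claim. ∎

### A.3 From Learners to Null Sets

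A set is **thick** for a probability measure if it meets every Borel set of positive measure, that is, if it has outer measure one. A set that is thick for $\nu$ is thick for every $\nu'\ll\nu$. By Fubini's theorem, a finite product of thick sets is thick for the product measure.

For a hypothesis $h$, define
$$Z(h)=\Big\{y:\ \int\mathbf 1_h(y+x)\,\psi_j^-(x)\,dx\ \not\to\ \mathbf 1_h(y)\ \text{ as }j\to\infty\Big\}.$$
The density $\psi_j^-$ is bounded by $j^d\|\psi\|_\infty$ and supported within distance $11/j$ of the origin. So $Z(h)$ is a Borel null set, by Lebesgue's density theorem.

We say that $\theta$ **escapes** a rule $\mathcal A$ if, for every $n$, the following set is thick for $\mathrm{Leb}\times\bar P_\theta^n$:
$$\{(u,S):\ \mathcal A(u,S)\text{ is ``continue'', or is a hypothesis }h\text{ with }\mu_\theta(Z(h))=0\}.$$

**Lemma 3.** Let $\mathcal A$ be a rule for $\mathcal D\in\{\mathcal D_m,\mathcal D_{sing}\}$. If some $\theta$ escapes $\mathcal A$, then $\sup_{D\in\mathcal D}\mathbb E[R_D(\mathcal A)]\ge(1-\kappa)\bar\alpha$.

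*Proof.* Let $P$ be $P_\theta$ or $P^s_\theta$, respectively, and put $D_j=(P,Q_{\theta,j})\in\mathcal D$. We have $(1-\kappa)\mu_\theta\le P\ll\bar P_\theta$. The run of $\mathcal A$ does not depend on $j$.

If $\mu_\theta(Z(h))=0$, dominated convergence gives $Q_{\theta,j}(h)\to\mu_\theta(h)$. Hence
$$\liminf_jR_{D_j}(h)\ \ge\ (1-\alpha)(1-\kappa)(1-\mu_\theta(h))+\alpha\mu_\theta(h)\ \ge\ (1-\kappa)\bar\alpha .$$
Consider the event that $\mathcal A$ halts after exactly $n$ samples with an output $h$ such that $\liminf_jR_{D_j}(h)<(1-\kappa)\bar\alpha$. It is measurable and misses a thick set, so it has probability $0$. Since $\mathcal A$ halts almost surely, Fatou's lemma gives $\liminf_j\mathbb E[R_{D_j}(\mathcal A)]\ge(1-\kappa)\bar\alpha$. ∎

## Appendix B

This appendix proves Theorems 1, 2 and 3.

### B.1 Proof of Theorem 1

Let $\mathcal A$ be a rule for $\mathcal D_{conv}$, and fix $\eta>0$.

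**Choosing the sample size.** Let $H_n\subseteq[0,1]\times B^n$ be the set on which $\mathcal A$ halts within $n$ samples. The uniform distribution on $B$ is an ID distribution of $\mathcal D_{conv}$, so $H_n$ is Lebesgue measurable. Let $\tilde H_n\supseteq H_n$ be a Borel set of the same Lebesgue measure. The rule halts almost surely on each $P^c_\theta$, so $(\mathrm{Leb}\times(P^c_\theta)^n)(\tilde H_n)\to1$ for each $\theta$.

Consider the measure
$$M=\int\mathrm{Leb}\times(P^c_\theta)^n\times\mu_\theta\ d\pi(\theta).$$
We have $P^c_\theta\le\mu_\theta+\mathrm{Leb}$. Expanding the product and applying Lemma 2 shows that $M$ has a density $q(u,S,y)$. By dominated convergence, we can fix $n$ such that
$$M(H_n\times\mathbb R^d)=M(\tilde H_n\times\mathbb R^d)\ge1-\eta.$$

**Smoothing.** For a prior $\pi'$ on $\Theta$, let $q_{in}$ and $q_{out}$ be the densities of
$$\int\mathrm{Leb}\times(P^c_\theta*\psi_j)^n\times(\mu_\theta*\psi_j)\,d\pi'(\theta)\quad\text{and}\quad\int\mathrm{Leb}\times(P^c_\theta*\psi_j)^n\times Q_{\theta,j}\,d\pi'(\theta).$$
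For $\pi'=\pi$, both are convolutions of $q$ with probability measures whose supports shrink to $0$ as $j\to\infty$. Translation is continuous in $L^1$, so we can fix $j$ with
$$\|q_{in}-q\|_1<\eta\qquad\text{and}\qquad\|q_{out}-q\|_1<\eta.\tag{1}$$

The measures $P^c_\theta$ and $\mu_\theta$ are weakly continuous in $\theta$. For this $j$, Scheffé's lemma shows that their smoothed densities are $L^1$-continuous on the compact space $\Theta$. So (1) still holds when $\pi'$ is the law of $(\theta_1,\dots,\theta_k,0,0,\dots)$ for $\theta\sim\pi$ and a large $k$. Fix this finitely supported prior.

**Bounding the risk.** Let $D_\theta=(P^c_\theta*\psi_j,Q_{\theta,j})$, and let $p_\theta(S)$ be the density of $n$ ID samples. The ID distribution dominates $(1-\kappa)\mu_\theta*\psi_j$. So, for every $(u,S)$ and every hypothesis $h$,
$$\sum_\theta\pi'(\theta)p_\theta(S)R_{D_\theta}(h)\ \ge\ (1-\kappa)\bar\alpha\Big(\int_{h^c}q_{in}\,dy+\int_hq_{out}\,dy\Big)\ \ge\ (1-\kappa)\bar\alpha\int\min\{q_{in},q_{out}\}\,dy.$$
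Take $h$ to be the output of $\mathcal A$ and integrate over $H_n$. The sum is finite, so no joint measurability in $\theta$ is needed. By (1),
$$\sum_\theta\pi'(\theta)\,\mathbb E[R_{D_\theta}(\mathcal A)]\ge(1-\kappa)\bar\alpha(1-3\eta).$$
Since $\kappa$ and $\eta$ are arbitrary, the theorem follows. ∎

**Remark.** This proof and that of Lemma 3 apply unchanged when the risk is replaced by any measurable upper bound for it. Under ContOOD, replacing a set by a Borel envelope for Lebesgue measure does not increase its risk. So Theorems 1 and 4 also hold for arbitrary subsets as hypotheses, as in [2], whenever their risks are defined.

### B.2 Proof of Theorem 2

For a Borel rule, the set $\{(u,S,y):y\in Z(\mathcal A(u,S))\}$ is Borel and has null sections. Here the section is empty if the rule continues. Lemma 2 shows that, for $\pi$-almost every $\theta$ and every $n$, the section has $\mu_\theta$-measure $0$ for almost every $(u,S)$. Such a $\theta$ escapes $\mathcal A$. Apply Lemma 3 and let $\kappa\to0$. ∎

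### B.3 Proof of Theorem 3

The hypothesis extends to every Borel probability measure $P$ on $\mathbb R^d$: a union of fewer than $\mathfrak c$ $P$-null sets is $P$-null. Indeed, such sets contain no atoms, and the non-atomic part of $P$ is isomorphic to Lebesgue measure on an interval [15, Theorem 17.41].

**The learner.** List the Borel Lebesgue null subsets of $\mathbb R^d$ as $(Y_\zeta)_{\zeta<\mathfrak c}$, and put $\mathrm{rk}(x)=\min\{\zeta:x\in Y_\zeta\}$. For each $\zeta$, choose a Borel null set $h_\zeta\supseteq\bigcup_{\gamma\le\zeta}Y_\gamma$. The learner draws $n=\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ points and returns $h_\zeta$, where $\zeta$ is their largest rank. Under ContOOD, its OOD risk is $0$.

**Measurability.** Let $P=D_{in}$. By SingID, there is $\zeta_1$ with $P(Y_{\zeta_1})=1$. Define a set $J$ of ordinals $\zeta\le\zeta_1$ by recursion: put $\zeta$ in $J$ if
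$$Y'_\zeta=Y_\zeta\setminus\bigcup_{\gamma\in J,\ \gamma<\zeta}Y_\gamma$$
has positive $P$-mass. The sets $Y'_\zeta$ with $\zeta\in J$ are disjoint. So $J$ is countable at every stage, and every $Y'_\zeta$ is Borel.

The union of the $Y'_\zeta$ with $\zeta\le\zeta_1$ and $\zeta\notin J$ is $P$-null. Every $x\in Y_{\zeta_1}$ lies in $Y'_{\mathrm{rk}(x)}$. Hence, outside a $P$-null set, $\mathrm{rk}(x)$ is the unique $\zeta\in J$ with $x\in Y'_\zeta$. The learner therefore agrees almost surely with a Borel rule that has countably many outputs.

**The ID risk.** Let $\zeta_0$ be least with $P(\mathrm{rk}>\zeta_0)\le\epsilon$. Then $P(\mathrm{rk}\le\gamma)<1-\epsilon$ for each $\gamma<\zeta_0$. As $J$ is countable, $P(\mathrm{rk}<\zeta_0)\le1-\epsilon$. With probability at least $1-(1-\epsilon)^n\ge1-\delta$, some sample has rank at least $\zeta_0$. The output then contains $\{\mathrm{rk}\le\zeta_0\}$, so its ID risk is at most $\epsilon$. ∎

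## Appendix C

This appendix proves Theorem 4. We assume the basics of forcing [7]. In particular, we use that the measure of a coded Borel set, and inclusions between coded closed sets, are the same in a model and in its extensions.

### C.1 The Forcing

A **node of level $k$** is an element $s\in\prod_{i<k}W_i$. A **tree** $T$ is a nonempty set of nodes that is closed under initial segments and has no terminal nodes. We use the following notation.

- $\mathrm{succ}_T(s)=\{w\in W_k:s^\frown w\in T\}$ for a node $s\in T$ of level $k$.
- $\beta_k(T)$ is the minimum of $|\mathrm{succ}_T(s)|$ over the nodes of level $k$.
- $T_s$ is the tree of nodes of $T$ comparable with $s$.
- $[T]\subseteq\Theta$ is the set of branches of $T$.
- $\nu_T$ is the law of the branch obtained by choosing each successor uniformly.

A tree $T$ is a **condition** if $\beta_k(T)/k^r\to\infty$ for every $r$. The forcing $\mathbb P$ is the set of conditions, with $T'\le T$ if $T'\subseteq T$. The full tree is a condition, and so is a finite union of conditions. Shrinking successor sets by a factor polynomial in $k$ leaves a condition. The forcing adds a point $\dot\theta\in\Theta$ that is a branch of every tree in the generic filter.

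We call $T$ **$(L,r)$-large** if $\beta_k(T)\ge k^r$ for all $k\ge L$. We say that $T$ **reads** an open dense set $\mathcal O\subseteq\mathbb P$ if there is a level all of whose nodes $s\in T$ satisfy $T_s\in\mathcal O$. Every stronger condition then reads $\mathcal O$ too.

**Fusion.** Suppose that the conditions $T^r$ decrease and the levels $L_r$ strictly increase. Suppose also that each $T^r$ is $(L_r,r)$-large and has the same nodes of level at most $L_r$ as $T^{r-1}$. Then $T^\infty=\bigcap_rT^r$ agrees with $T^r$ up to level $L_{r+1}$. So $\beta_k(T^\infty)\ge k^r$ for $L_r\le k<L_{r+1}$, and $T^\infty$ is a condition.

**Lemma 4.** Let $T$ be a condition with $\beta_k(T)\ge2k^r$ for all $k\ge L$. Given countably many open dense sets, there is an $(L,r)$-large condition $T'\le T$ that reads all of them and has the same nodes of level at most $L$.

*Proof.* By fusion, with exponents $r,r+1,\dots$, it suffices to treat one set $\mathcal O$. Call a node $s\in T$ of level $k\ge L$ *good* if some $(k,r)$-large condition below $T_s$ reads $\mathcal O$, and *bad* otherwise. If $s$ has at least $k^r$ good successors, the union of their witnesses shows that $s$ is good. So at least half of the successors of a bad node are bad.

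Suppose that a node of level $L$ is bad. Starting from it and keeping only bad successors gives a condition, which has an extension $T''\in\mathcal O$. For a node $s\in T''$ of sufficiently high level $k$, the tree $T''_s$ is $(k,r)$-large and lies in $\mathcal O$. So $s$ is good, a contradiction.

Thus all nodes of level $L$ are good, and we take the union of their witnesses. ∎

We apply Lemma 4 to names $\dot E_q$ for clopen subsets of $2^\omega$. If $T$ reads the set of conditions deciding $\dot E_q$, we say that $T$ reads $\dot E_q$. The decided values then define a locally constant function $\theta\mapsto E_q(\theta)$ with $T\Vdash\dot E_q=E_q(\dot\theta)$. We set $E_q(\theta)=\emptyset$ if $\theta$ has left $T$ by the deciding level.

**Lemma 5.** If $T$ is a condition and $K\subseteq[T]$ is closed with $\nu_T(K)>0$, then there is a condition $T'\le T$ with $[T']\subseteq K$.

*Proof.* Let $\nu_T(K\mid s)$ be the conditional measure of $K$ given that the branch passes through $s$. Choose $k_0\ge1/\nu_T(K)$ and a node $s_0$ of level $k_0$ with $\nu_T(K\mid s_0)\ge1/k_0$.

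Suppose that $s$ has level $k$ and $\nu_T(K\mid s)\ge1/k$. By averaging, at least a fraction $\frac1k-\frac1{k+1}=\frac1{k(k+1)}$ of its successors $s'$ satisfy $\nu_T(K\mid s')\ge1/(k+1)$. Starting from $s_0$ and keeping these successors gives a condition. Each of its nodes extends to a point of $K$. Since $K$ is closed, all its branches lie in $K$. ∎

### C.2 Preserving Thick Sets

Let $\mathcal E$ be the set of sequences $E=(E_q)_{q\ge1}$ of clopen subsets of $2^\omega$ with $\lambda(E_q)\le2^{-q}$. Every null set is contained in $\limsup_qE_q$ for some $E\in\mathcal E$. Write $E\sqsubset_jx$ if $x\notin\bigcup_{q\ge j}E_q$.

Below, $N$ is a countable elementary submodel of a sufficiently large $H(\chi)$ that contains the forcing. A point $x\in2^\omega$ is **random over $N$** if it avoids every Borel null set coded in $N$. Equivalently, each $E\in\mathcal E\cap N$ satisfies $E\sqsubset_jx$ for some $j$.

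Let $\dot E^1,\dots,\dot E^{l_0}$ be names for elements of $\mathcal E$. An **interpretation** of them below a condition $T$ is a tuple $E^{*1},\dots,E^{*l_0}\in\mathcal E$ for which there are conditions $T\ge T_1\ge T_2\ge\cdots$ with $T_i\Vdash\dot E^l_q=E^{*l}_q$ for all $l$ and all $q\le i$.

A forcing is **preserving** if the following holds. Whenever $N$ contains $T$, the names and an interpretation, and $x$ is random over $N$, there is an $N$-generic $T'\le T$ forcing that

1. $x$ is random over $N[\dot G]$, and
2. $E^{*l}\sqsubset_jx$ implies $\dot E^l\sqsubset_jx$, for all $l$ and $j$.

We use Shelah's preservation theorem for these relations, in the following form.

**Theorem 5** ([16, Theorem 2.4]). A countable support iteration of proper preserving forcings has a dense subforcing that is preserving.

Such an iteration keeps every non-null set $A\subseteq2^\omega$ non-null. Indeed, given a condition and a name for a null set, put both in $N$ and choose $x\in A$ random over $N$. Some stronger condition forces $x$ out of the null set.

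It also keeps every thick set $A\subseteq2^\omega$ thick. To see this, take a compact subset of $(2^\omega)^\omega$ of positive measure. Choose $a_1,a_2,\ldots\in A$ in turn so that its section over each $(a_1,\dots,a_i)$ has positive measure. The resulting sequence lies in the compact set. So the old set $A^\omega$ is non-null in $(2^\omega)^\omega\cong2^\omega$, and it remains non-null in the extension. There, the sequences that avoid a given Borel set of positive measure form a null set. Hence $A$ meets that Borel set.

**Lemma 6.** $\mathbb P$ is proper and preserving.

*Proof.* Call $U\subseteq\Theta\times2^\omega$ a *test* if it is a finite union of sets
$$U(E,j)=\{(\theta,y):y\in E_q(\theta)\text{ for some }q\ge j\},$$
where each $E_q$ is locally constant, with clopen values of measure at most $2^{-q}$. Tests are open. For a tree $T$ and a Borel set $U\subseteq\Theta\times2^\omega$, put
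$$\rho_{T,U}(y)=\nu_T\{\theta:(\theta,y)\in U\}.$$

Fix $N$, $x$, $T$, the names and the interpretation. We use one observation twice. Suppose that $N$ contains a sequence of Borel functions and a further Borel function, at summable $L^1$ distances from its terms. Then the sequence converges to that function outside a null set coded in $N$. In particular, it converges at $x$.

We construct conditions $T^r\in N$ and increasing tests $U^r\in N$ with $\rho_{T^r,U^r}(x)<1/2$.

**The first step.** Let $j_l$ be least with $E^{*l}\sqsubset_{j_l}x$, and let $U^*=\bigcup_l\bigcup_{q\ge j_l}E^{*l}_q$. Then $x\notin U^*$.

Work in $N$. Choose witnesses $T_i$ for the interpretation, and conditions $S_i\le T_i$ that read all the $\dot E^l_q$. Using the functions read by $S_i$, put $U_i=\bigcup_lU(E^l,j_l)$. Along every branch of $S_i$, the first $i$ terms agree with the interpretation. Hence
$$\|\rho_{S_i,U_i}-\mathbf 1_{U^*}\|_1\le2l_02^{-i}.$$
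It follows that $\rho_{S_i,U_i}(x)\to0$. Take $(T^0,U^0)=(S_i,U_i)$ for a large $i$, and put $L_0=1$.

**The inductive step.** List the open dense sets in $N$ as $\mathcal O_1,\mathcal O_2,\dots$. List the names in $N$ for elements of $\mathcal E$ as $\dot E^{(1)},\dot E^{(2)},\dots$. Given $T^{r-1}$, $U^{r-1}$ and $L_{r-1}$, do the following in $N$ for each $i\ge1$.

Truncate the unions defining $U^{r-1}$ to obtain a clopen $U'\subseteq U^{r-1}$ such that every $\theta$-section of $U^{r-1}\setminus U'$ has measure at most $2^{-i}$. Choose $L>L_{r-1}$ so large that Lemma 4 applies to $T^{r-1}$ with exponent $r$, and that $U'$ depends on $\theta$ only through its first $L-1$ coordinates. Let $S_i\le T^{r-1}$ be given by Lemma 4, reading $\mathcal O_r$ and all the $\dot E^{(r)}_q$. Put $U_i=U^{r-1}\cup U(E^{(r)},i+1)$.

The trees $S_i$ and $T^{r-1}$ agree up to level $L$, so $\rho_{S_i,U'}=\rho_{T^{r-1},U'}$. By Fubini's theorem,
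$$\|\rho_{S_i,U_i}-\rho_{T^{r-1},U^{r-1}}\|_1\le3\cdot2^{-i}.$$
Thus $\rho_{S_i,U_i}(x)<1/2$ for large $i$. For such an $i$, let $(T^r,U^r,L_r)=(S_i,U_i,L)$.

**The limit.** By fusion, $T^\infty=\bigcap_rT^r$ is a condition. The open sets $O_r=\{\theta:(\theta,x)\in U^r\}$ increase. A clopen subset of $\bigcup_rO_r$ lies in $O_r$ for all large $r$. For large $r$, it also has the same measure under $\nu_{T^\infty}$ as under $\nu_{T^r}$. Hence $\nu_{T^\infty}(\bigcup_rO_r)\le1/2$.

Lemma 5 gives $T'\le T^\infty$ whose branches avoid every $O_r$. So $T'$ forces $\dot E^l\sqsubset_{j_l}x$ for each $l$. For each $r$, it also forces $\dot E^{(r)}\sqsubset_jx$ for some $j$. These are the two required properties.

Finally, $T^r\in N$ reads $\mathcal O_r$, so a finite subset of $\mathcal O_r\cap N$ is predense below $T'$. Thus $T'$ is $N$-generic. Since random points over $N$ always exist, this also proves properness. ∎

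### C.3 Two Properties of the Generic Manifold

Here $V$ denotes the model over which we force with $\mathbb P$. Both proofs use that the Walsh functions $a\mapsto(-1)^{\langle w,a\rangle}$, for $w\in W_k$, are orthonormal in $L^2(\lambda)$.

**Lemma 7 (Old null sets are avoided).** For every Borel null set $Z\subseteq2^\omega\times2^\omega$ coded in $V$, the forcing $\mathbb P$ forces $\lambda\{a:(a,F_{\dot\theta}(a))\in Z\}=0$.

*Proof.* Given a condition $T$ and $\eta>0$, we find $T'\le T$ forcing this measure to be at most $2\eta$. Choose $k_0$ with $\sum_{k\ge k_0}k^{-2}\le\eta$ and $\beta_k(T)\ge k^4$ for all $k\ge k_0$. Choose an open set $U\supseteq Z$ of measure at most $\eta2^{-k_0}$.

For a node $s$ of level $k$, let $z(s)$ be the conditional $(\lambda\times\lambda)$-measure of $U$ given the set
$$\Gamma_s=\{(a,b):b_i=\langle s_i,a\rangle\text{ for all }i<k\}.$$
This set has measure $2^{1-k}$. So $z(s_0)\le\eta$ for any fixed $s_0\in T$ of level $k_0$.

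For $e\in\{0,1\}$, let $g_e(a)\in[0,1]$ be the conditional measure of the section $U_a$, given that $(a,b)\in\Gamma_s$ and $b_k=e$. Then $z(s)=\int\frac{g_0+g_1}2\,d\lambda$ and $z(s^\frown w)=\int g_{\langle w,a\rangle}(a)\,d\lambda(a)$. Therefore
$$z(s^\frown w)-z(s)=\int\frac{g_0(a)-g_1(a)}2\,(-1)^{\langle w,a\rangle}\,d\lambda(a).$$
By Bessel's inequality, the squares of these differences sum to at most $1/4$. So at most $k^4/4$ successors satisfy $z(s^\frown w)>z(s)+k^{-2}$. Starting from $s_0$ and deleting these successors gives a condition $T'\le T$. All its nodes above $s_0$ satisfy $z(s)\le2\eta$.

Let $\theta$ be a branch of $T'$ in any extension, and let $U'\subseteq U$ be clopen. Then $U'$ depends on finitely many bits of $b$. For a long initial segment $s$ of $\theta$,
$$\lambda\{a:(a,F_\theta(a))\in U'\}=(\lambda\times\lambda)(U'\mid\Gamma_s)\le z(s)\le2\eta.$$
Letting $U'$ increase to $U$ completes the proof. ∎

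**Lemma 8 (Old points are thick).** $\mathbb P$ forces that $\{a\in2^\omega\cap V:F_{\dot\theta}(a)\in V\}$ is thick for $\lambda$.

*Proof.* By inner regularity, it suffices to meet closed sets of positive measure. Suppose that $T$ forces $\dot X\subseteq2^\omega$ to be closed with measure at least $\gamma$, where $\gamma>0$ is rational. We find $a,b\in V$ and a stronger condition forcing $a\in\dot X$ and $F_{\dot\theta}(a)=b$.

Write $\dot X$ as a decreasing intersection of clopen sets. By Lemma 4, we may assume that $T$ reads them. This gives a closed set $\Gamma\subseteq[T]\times2^\omega$ with $T\Vdash\dot X=\Gamma_{\dot\theta}$. Along each branch, the decided clopen sets decrease and have measure at least $\gamma$. So $\lambda(\Gamma_\theta)\ge\gamma$ for every $\theta\in[T]$.

Replace $T$ by $T_{s_0}$, for a node $s_0$ of level $k_0$ so high that
$$\sum_{k\ge k_0}2\beta_k(T)^{-1/2}<\gamma.\tag{2}$$
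For $s\in T$ of level $k$, let $\Delta(s,a)$ be the average of $(-1)^{\langle w,a\rangle}$ over $w\in\mathrm{succ}_T(s)$. Orthonormality gives
$$\int\Delta(s,a)^2\,d\lambda(a)\le1/\beta_k(T).\tag{3}$$

For $a,b\in2^\omega$, define a subtree $T^{a,b}$ of $T$ recursively from $s_0$. At a node $s$ of level $k$ with $|\Delta(s,a)|\le1/2$, keep the successors $w$ with $\langle w,a\rangle=b_k$. At any other node, keep all successors. At least a quarter of the successors are always kept, so $T^{a,b}$ is a condition.

We compare two ways to draw a triple $(a,b,\theta)$.

- **(I)** Draw $a\sim\lambda$ and $\theta\sim\nu_T$ independently, and put $b=F_\theta(a)$.
- **(II)** Draw $a\sim\lambda$. Put $b_k=\langle(s_0)_k,a\rangle$ for $k<k_0$, and let the other $b_k$ be independent fair bits. Then draw $\theta\sim\nu_{T^{a,b}}$.

In both cases we can generate the pairs $(b_k,\theta_k)$ in order, given $a$. Suppose that the two processes have agreed so far and have reached a node $s$ of level $k\ge k_0$.

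If $|\Delta(s,a)|\le1/2$, then $b_k=0$ has probability $(1+\Delta(s,a))/2$ under (I) and $1/2$ under (II). The law of $\theta_k$ given $b_k$ is the same in both. So the two laws of $(b_k,\theta_k)$ are at total variation distance $|\Delta(s,a)|/2$. If $|\Delta(s,a)|>1/2$, their distance is at most $1\le2|\Delta(s,a)|$.

Couple the two processes optimally at each step. Under (I), the node $s$ is independent of $a$. By (3), the first disagreement therefore occurs at level $k$ with probability at most $2\beta_k(T)^{-1/2}$. By (2), the total variation distance between (I) and (II) is less than $\gamma$.

The event that $(\theta,a)\in\Gamma$ and $F_\theta(a)=b$ has probability at least $\gamma$ under (I). It thus has positive probability under (II). This whole argument takes place in $V$. So there are $a,b\in V$ for which the closed set
$$K=\{\theta\in[T^{a,b}]:(\theta,a)\in\Gamma\text{ and }F_\theta(a)=b\}$$
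has positive $\nu_{T^{a,b}}$-measure. Lemma 5 gives a condition $T'$ with $[T']\subseteq K$. It forces $a\in\dot X$ and $F_{\dot\theta}(a)=b$. ∎

### C.4 Proof of Theorem 4

Start with a model $V_0$ of CH, and choose the functions $\varphi_\sigma$ and $\psi$ there, for each $d$ and each rational $\kappa$. Iterate $\mathbb P$ with countable support for $\omega_2$ steps. Let $V_\zeta$ be the model after $\zeta$ steps.

The iterands are proper and have size continuum, so the following standard facts apply [12, 17].

- Cardinals are preserved, and $V_\zeta$ satisfies CH for $\zeta<\omega_2$.
- If $\zeta\le\omega_2$ has uncountable cofinality, every real of $V_\zeta$ appears at an earlier stage.
- $V_{\omega_2}$ is an extension of each $V_\zeta$ by a countable support iteration of $\mathbb P$.

Each step adds a real, so $\mathfrak c=\aleph_2$ in $V_{\omega_2}$. Work in this model. Let $\mathcal A$ be a rule for $\mathcal D_m$ or $\mathcal D_{sing}$, and fix a rational $\kappa\in(0,1)$.

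**Choosing the stage.** Choose a Borel code for each hypothesis $\mathcal A(u,S)$. Each intermediate model contains only $\aleph_1$ inputs $(u,S)$. The codes of their outputs therefore all lie in some later intermediate model. Repeating this $\omega_1$ times gives $\zeta<\omega_2$ of cofinality $\omega_1$ with the following property:

> If $(u,S)\in V_\zeta$ and $\mathcal A(u,S)$ is a hypothesis, then that hypothesis is coded in $V_\zeta$.

Let $\theta\in V_{\zeta+1}$ be the generic point added over $V_\zeta$. We show that $\theta$ escapes $\mathcal A$.

**Old inputs give null sets that miss the manifold.** Let $(u,S)\in V_\zeta$, and suppose that $h=\mathcal A(u,S)$ is a hypothesis. Then $Z(h)$ is a null set coded in $V_\zeta$. By (F2) and Fubini's theorem, so is
$$Z'=\big\{(a,b):\mathrm{Leb}\{v:\Phi(a,b,v)\in Z(h)\}>0\big\}.$$
When $m=1$, this means $Z'=\Phi^{-1}(Z(h))$. By Lemma 7, $(a,F_\theta(a))\notin Z'$ for almost every $a$. By (F1), $\mu_\theta(Z(h))=0$.

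**Old inputs are thick.** By Lemma 8, the set $A=\{a\in2^\omega\cap V_\zeta:F_\theta(a)\in V_\zeta\}$ is thick in $V_{\zeta+1}$. By Lemma 6 and the consequences of Theorem 5, it remains thick in $V_{\omega_2}$. In particular, $2^\omega\cap V_\zeta$ is thick. Using binary expansions, $[0,1]\cap V_\zeta$ is thick for Lebesgue measure. It follows that
$$A'=t(A)\cup\big(([0,1]\setminus C)\cap V_\zeta\big)$$
is thick in $[0,1]$.

By (F1) and (F3), we have $x_\theta(t,v)\in V_\zeta$ whenever $t\in A'$ and $v\in[0,1]^{m-1}\cap V_\zeta$. So $\mathbb R^d\cap V_\zeta$ is thick for $P_\theta$. It contains $\mathbb Q^d$, so it is thick for $\bar P_\theta$. Taking products, the inputs $(u,S)\in V_\zeta$ are thick for $\mathrm{Leb}\times\bar P_\theta^n$, for every $n$.

Thus $\theta$ escapes $\mathcal A$, and Lemma 3 gives $\sup_D\mathbb E[R_D(\mathcal A)]\ge(1-\kappa)\bar\alpha$. Since $\kappa$ and $\mathcal A$ were arbitrary, the minimax risk is $\bar\alpha$. ∎
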